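# A Branch-and-Bound Algorithm with Optimal Worst-Case Query Complexity for Linear Multiplicative Programs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a product of $p$ positive affine functions over a polytope. Let $k$ be the dimension of the span of the factors, let $r\ge2$ be the rank of their linear parts, and suppose each factor has known bounds whose ratio is at most $R$, where $R\ge2$. We give a branch-and-bound algorithm that reaches relative error $\varepsilon\in(0,1]$ with $k^{O(k)}(\sqrt p\,\ln R)^{k-1}\varepsilon^{-(r-1)/2}$ linear programs. We also prove a lower bound for algorithms that access the polytope only through linear programming queries. In that model, for each fixed $k\ge 2$, the worst-case complexity is $\Theta\big((\sqrt{p/\varepsilon}\,\ln R)^{k-1}\big)$, uniformly in $p$, $R$ and $\varepsilon$. The main tool is a bound on volume in the Hessian metric of the logarithmic barrier, which is sharp up to a factor depending on the dimension.

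**Keywords:** global optimization; linear multiplicative programming; branch-and-bound; logarithmic barrier; query complexity

## 1. Introduction

The subject of this paper is the linear multiplicative program

$$(\mathrm{LMP}):\qquad f^*=\min_{x\in X}\ f(x),\qquad f(x)=\prod_{j=1}^p y_j(x),\qquad y_j(x)=c_j^Tx+c_{j0}.$$

Here $X=\{x\in\mathbb R^n:Ax\le b\}$ is a nonempty polytope with $m$ constraints, and every $y_j$ is positive on $X$. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le(1+\varepsilon)f^*$.

We assume that numbers $l_j>0$ and $R\ge2$ with $l_j\le y_j\le Rl_j$ on $X$ are known. If they are not, $2p$ linear programs (LPs) supply them. Put

$$k=\dim\operatorname{span}\{y_1,\dots,y_p\},\qquad r=\dim\operatorname{span}\{c_1,\dots,c_p\}.$$

We call $k$ the *rank* of the problem. It satisfies $k\le\min\{p,n+1\}$. We have $k=r+1$ if the constant function $1$ is a linear combination of the factors, and $k=r$ otherwise. If $r\le1$, then $\ln f$ is a concave function of one linear form and two LPs solve the problem. We therefore assume $r\ge2$.

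Problem (LMP) is NP-hard even for two factors [1]. Its applications, which include finance and layout design, are reviewed in [2]. Global methods include parametrization by weighted sums [3] and branch-and-bound in the space of factor values [2,4]. Zhang, Gao, Liu and Huang [2, Theorem 6] bound the iterations of their output-space method by a quantity of order $\Delta^{-p/2}$, where $\Delta$ is an absolute tolerance. When every factor has range $[1,R]$, their bound is at least $\big(R^{(p-2)/2}(R-1)/\sqrt{2\Delta}\big)^p-1$. They also report sharp growth of the running time with $p$ on instances with only two variables [2, Table 5].

For fixed $p$, fully polynomial approximation schemes are due to Depetrini and Locatelli [5], Mittal and Schulz [6], and Goyal and Ravi [7]. A geometric grid of the kind used in [6] has $(O(p\ln R/\varepsilon))^{p-1}$ nodes for (LMP). That convexity can replace $1/\varepsilon$ by $1/\sqrt\varepsilon$ is familiar from polytope approximation [8]; see also the work on convex approximation sets [9,10].

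The low-rank schemes in [6,7] require a monotone function of a few nonnegative linear forms, and a product of rank $k$ need not be given in that form. One can obtain this form piecewise by triangulating the cone on which the factors are nonnegative. However, the cost is then multiplied by the number of pieces, which can be of order $p^{\lfloor (k-1)/2\rfloor}$. We show that no such combinatorial factor is needed. For fixed $k$, an arbitrary product of $p$ factors has the same worst-case order of query complexity as a monomial of degree $p$ in $k$ variables.

Our results are as follows.

(a) An $\varepsilon$-solution is found with $k^{O(k)}(\sqrt p\,\ln R)^{k-1}\varepsilon^{-(r-1)/2}$ LPs (Theorem 4). In particular, the accuracy exponent $p/2$ of [2] becomes $(r-1)/2$.

(b) In the LP query model, on some instances with $r=k$, even randomized algorithms need $k^{-O(k)}(\sqrt{p/\varepsilon}\,\ln R)^{k-1}$ queries (Theorem 5). This determines the worst case for each fixed rank, up to a constant. On the subclass $k=r+1$ the accuracy exponent is also optimal, but our bounds there differ by a factor of order $\sqrt p\,\ln R$.

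(c) Suppose $p$ affine functions take values in $[1,Q]$, with $Q\ge2$, on a compact convex subset of $\mathbb R^d$. Then that set has volume $O_d((\sqrt p\,\ln Q)^d)$ in the metric of their logarithmic barrier (Theorem 3).

The metric in (c) is standard in interior-point theory [11]. The closest results known to us concern volume in the Hilbert and Funk geometries of a polytope, which is governed by the number of flags [12,13]. Hilbert volume is used to count ellipsoids in a cover in [14]. A pointwise comparison of those metrics with the barrier metric can lose a factor $\sqrt p$ in every direction, so we estimate the barrier volume directly. Our argument adapts to integrals the sign splitting in Seidel's proof of the asymptotic upper bound theorem [15].

Section 2 constructs the algorithm, and Section 3 analyzes it. Section 4 gives the worst-case examples, and Section 5 concludes.

## 2. A Branch-and-Bound Algorithm for (LMP)

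### 2.1. An Equivalent Problem in $k-1$ Output Coordinates

Dividing $y_j$ by $l_j$, we may assume $1\le y_j\le R$ on $X$. Let $d=k-1$. Choose a basis $g_0,\dots,g_d$ of the span of the factors as follows. Take $g_0=1$ if $k=r+1$ and $g_0=y_1$ if $k=r$, and take $g_1,\dots,g_d$ among the factors. With $z(x)=(g_1(x),\dots,g_d(x))/g_0(x)$ we have

$$y_j(x)=g_0(x)\,v_j(z(x)),\qquad v_j(z)=a_j^Tz+\beta_j .$$

The coordinate functions occur among the $v_j$. Hence the $a_j$ span $\mathbb R^d$, and the sets

$$D_t=\{z\in\mathbb R^d:\ 1/(tR)\le v_j(z)\le tR\ \text{ for all } j\},\qquad t\ge1,$$

are polytopes. Since $z(X)\subseteq D_1$, problem (LMP) is equivalent to

$$(\mathrm{EP}):\qquad \min\ g_0(x)^p\prod_j v_j(z)\quad\text{s.t.}\quad x\in X,\ \ z=z(x),\ \ z\in D_1 .$$

Where all $v_j$ are positive, define

$$H(z)=\sum_j\frac{a_ja_j^T}{v_j(z)^2},\qquad \|u\|_z=\sqrt{u^TH(z)u}.$$

Because $|v_j(z')/v_j(z)-1|\le\|z'-z\|_z$, the condition $\|z'-z\|_z\le\frac12$ implies

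$$\tfrac12\le \frac{v_j(z')}{v_j(z)}\le 2,\qquad \tfrac12\|u\|_z\le\|u\|_{z'}\le2\|u\|_z. \tag{1}$$

### 2.2. The Linear Bounding Problem

A *cell* is a parallelepiped $B\subset\mathbb R^d$ on which all $v_j$ are positive. If $\zeta$ is its centre, we say that $B$ has *radius at most $\rho$* when $\|z-\zeta\|_\zeta\le\rho$ for all $z\in B$. Using weighted sums as in [3], we associate with $B$ the problem

$$\mathrm{LP}(B):\qquad \min\ L_B(x)=\frac1p\sum_j\frac{y_j(x)}{v_j(\zeta)}\quad\text{s.t.}\quad x\in X,\ \ z(x)\in B .$$

After multiplication by $g_0(x)>0$, the condition $z(x)\in B$ consists of $2d$ linear inequalities.

**Theorem 1.** *Let $B$ have radius at most $\rho\le\frac12$, and let $x_B$ solve $\mathrm{LP}(B)$. Then $f(x)\ge(1-\rho^2)f(x_B)$ for every $x\in X$ with $z(x)\in B$.*

**Proof of Theorem 1.** Put $\tau_j=v_j(z(x))/v_j(\zeta)-1$, and let $\bar\tau$ be the mean of the $\tau_j$. Then $\sum_j\tau_j^2\le\rho^2$ and $L_B(x)=g_0(x)(1+\bar\tau)$. For $|\tau|\le\frac12$ we have $\tau-\tau^2\le\ln(1+\tau)\le\tau$, so

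$$\sum_j\ln(1+\tau_j)\ge p\bar\tau-\rho^2\ge p\ln(1+\bar\tau)-\rho^2 .$$

With $V=\prod_jv_j(\zeta)$, this gives

$$f(x)\ge e^{-\rho^2}VL_B(x)^p\ge e^{-\rho^2}VL_B(x_B)^p\ge e^{-\rho^2}f(x_B).$$

The last step is the arithmetic–geometric mean inequality. Finally, $e^{-\rho^2}\ge1-\rho^2$. □

### 2.3. Construction and Subdivision of the Cells

Let $\eta=1/(32d^2)$. Apply Gram–Schmidt orthogonalization, without normalization, to the standard basis $e_1,\dots,e_d$ in the inner product $H(z)$. Call the resulting vectors $e_1^z,\dots,e_d^z$. Let $h_i(z)$ be the integer power of two with

$$\eta/2<h_i(z)\,\|e_i^z\|_z\le\eta,$$

and define

$$\Gamma(z)=h_1(z)\mathbb Z\times\dots\times h_d(z)\mathbb Z,\qquad Z=\{z\in D_2:\ z\in\Gamma(z)\}.$$

The number $\|e_i^z\|_z$ is the distance from $e_i$ to the span of $e_1,\dots,e_{i-1}$ in the norm $\|\cdot\|_z$. If $\|z'-z\|_z\le\frac12$, then (1) gives $h_i(z')/h_i(z)\in\{\frac12,1,2\}$, and therefore

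$$2\Gamma(z)\subseteq\Gamma(z')\subseteq\tfrac12\Gamma(z). \tag{2}$$

For $z\in Z$, the *root cell* $B(z)$ is the image of $[-1,1]^d$ under the map

$$\Psi_z(t)=z+4d\sum_i t_ih_i(z)e_i^z .$$

Writing $|t|$ for the Euclidean norm, we have

$$\frac{|t|}{16d}\le\|\Psi_z(t)-z\|_z\le\frac{|t|}{8d}. \tag{3}$$

A *cell of level $\ell$* is the image under $\Psi_z$ of one of the $2^{\ell d}$ dyadic subcubes of $[-1,1]^d$ of side $2^{1-\ell}$. By (1) and (3), its radius is at most

$$\rho_\ell=2^{-\ell}/4 .$$

To find the root cells we use Babai's nearest-plane rounding [16]. The coefficient of $e_i^z$ in a vector $u$ is $u_i$ plus a linear function of $u_{i+1},\dots,u_d$. Given $z\in D_1$, we can therefore choose the coordinates of a point $\hat z\in2\Gamma(z)$, in the order $d,\dots,1$, so that the coefficient of $e_i^z$ in $\hat z-z$ has absolute value at most $h_i(z)$. Then

$$\|\hat z-z\|_z\le\eta\sqrt d\le \frac1{32d}. \tag{4}$$

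By (1) and (2), $\hat z\in Z$.

Call $z'\in Z$ a *successor* of $z\in Z$ if $\|z'-z\|_z\le\frac12$. Fix $x^0\in X$, and let $Z_0\subseteq Z$ be the set reached from the rounding of $z(x^0)$ by repeatedly taking successors.

**Theorem 2.** *The following statements hold.*

*(a) The cells $B(z)$, $z\in Z_0$, cover $D_1$.*

*(b) The ellipsoids $E(z)=\{u:\|u-z\|_z\le\eta/20\}$, $z\in Z$, are pairwise disjoint and lie in $D_4$.*

*(c) The successors of a point of $Z$ can be listed by testing at most $(1+4/\eta)^d$ points.*

**Proof of Theorem 2.** (a) For $z\in D_1$, (1) and (4) give $\|z-\hat z\|_{\hat z}\le1/(16d)$. Hence $z\in B(\hat z)$ by (3). It remains to show that $\hat z\in Z_0$.

Suppose $z,z'\in D_1$ and $\|z'-z\|_z\le\frac1{32}$. By (1) and (4),

$$\|\hat z'-\hat z\|_{\hat z}\le2\|\hat z'-\hat z\|_z\le2\left(\tfrac2{32}+\tfrac1{32}+\tfrac1{32}\right)<\tfrac12,$$

so $\hat z'$ is a successor of $\hat z$. Since $D_1$ is compact and convex, each of its points is reached from $z(x^0)$ by finitely many such steps.

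(b) Let $z\ne z'$ be points of $Z$ with $\|z'-z\|_z\le\frac12$. By (2), $z'-z$ is a nonzero vector of $\frac12\Gamma(z)$. If its last nonzero coordinate is the $i$th, its norm is at least $\frac12h_i(z)\|e_i^z\|_z>\eta/4$. Thus $\|z'-z\|_z>\eta/4$ for all distinct $z,z'\in Z$.

A common point of $E(z)$ and $E(z')$ would give $\|z'-z\|_z\le\eta/20+4\eta/20=\eta/4$, by two applications of (1). So the ellipsoids are disjoint. The inclusion in $D_4$ also follows from (1).

(c) By (2), all successors of $z$ lie in $\frac12\Gamma(z)$. Choose their coordinates in the order $d,\dots,1$. The component of $z'-z$ along the unit vector $e_i^z/\|e_i^z\|_z$ must lie in $[-\frac12,\frac12]$, and its possible values are more than $\eta/4$ apart. Each coordinate therefore has at most $1+4/\eta$ choices. □

### 2.4. The Algorithm

**Step 0** (*Initialization*). Find $x^0\in X$ and generate $Z_0$ by graph search. Set $\bar x=x^0$, $UB=f(x^0)$, $\ell=0$ and $\Xi_0=\{B(z):z\in Z_0\}$.

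**Step 1** (*Bounding*). Solve $\mathrm{LP}(B)$ for every $B\in\Xi_\ell$. Discard $B$ if its LP is infeasible. Otherwise set $LB(B)=(1-\rho_\ell^2)f(x_B)$.

**Step 2** (*Updating*). Replace $\bar x$ by the best of $\bar x$ and the points $x_B$, and set $UB=f(\bar x)$.

**Step 3** (*Deletion and termination*). Delete every cell with $(1+\varepsilon)LB(B)\ge UB$. If no cell remains, return $\bar x$.

**Step 4** (*Branching*). Split each remaining cell into its $2^d$ cells of level $\ell+1$. These form $\Xi_{\ell+1}$. Increase $\ell$ by one and go to Step 1.

## 3. Computational Complexity of the Algorithm

By Theorem 2(b), the number of root cells is controlled by the integral of $\sqrt{\det H}$. We first estimate this integral in general.

Until the end of the proof of Theorem 3, let $v_1,\dots,v_p$ be any affine functions on a $d$-dimensional Euclidean space whose linear parts $a_j$ span that space. Some $a_j$ may be zero. Let $K$ be a compact convex set on which $\alpha\le v_j\le Q\alpha$ for all $j$, where $\alpha>0$ and $Q\ge2$. Put

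$$\Lambda=\lceil\log_2Q\rceil+1 .$$

A *basis* is a set $S$ of $d$ indices for which the $a_j$, $j\in S$, are linearly independent. For a basis $S$ and an index set $T$, define the following functions of $z$:

$$\omega_S=\frac{|\det(a_j)_{j\in S}|}{\prod_{j\in S}v_j},\qquad \pi_S=\frac{\omega_S^2}{\det H},\qquad \sigma_T=\det\left(\frac{a_i^TH^{-1}a_j}{v_iv_j}\right)_{i,j\in T}.$$

The $\pi_S$ are the usual volume-sampling probabilities, and the $\sigma_j=\sigma_{\{j\}}$ are the leverage scores. The Cauchy–Binet formula, a trace computation and Hadamard's inequality give, respectively,

$$\sum_S\pi_S=1,\qquad \sum_j\sigma_j=d,\qquad \sigma_T\le\prod_{j\in T}\sigma_j. \tag{5}$$

Empty determinants and products equal $1$, and a zero-dimensional space has measure $1$.

**Lemma 1.** *Let $S$ be a basis and $T\subseteq S$. Let primes denote the quantities formed from the restrictions of $v_1,\dots,v_p$ to the flat $\{z:v_j(z)=s_j,\ j\in T\}$, and let $\mathrm dz'$ be Lebesgue measure on that flat. Then $S\setminus T$ is a basis on the flat, and*

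$$\pi_S=\sigma_T\,\pi'_{S\setminus T},\qquad \omega_S\,\mathrm dz=\omega'_{S\setminus T}\,\mathrm dz'\prod_{j\in T}\frac{\mathrm ds_j}{s_j}.$$

**Proof of Lemma 1.** Choose orthonormal coordinates whose first $|T|$ axes span the $a_j$, $j\in T$. The matrix with rows $a_j^T$, $j\in S$, is then block triangular. Its diagonal blocks are a matrix $A_T$ for the rows in $T$ and the matrix $A'$ of restricted linear parts for $S\setminus T$. Its determinant is $\det A_T\det A'$, so $S\setminus T$ is a basis on the flat.

The change from the first $|T|$ coordinates to the $s_j$ has Jacobian $|\det A_T|$. This proves the second identity.

The matrix $H'$ is the lower right block of $H$. By Jacobi's identity for complementary minors,

$$\sigma_T=\frac{(\det A_T)^2}{\prod_{j\in T}v_j^2}\cdot\frac{\det H'}{\det H},$$

which proves the first identity. □

For a vector $\xi$, call a basis $S$ *$\xi$-positive* if $\xi=\sum_{j\in S}\mu_ja_j$ with all $\mu_j>0$. The essential feature of the next bound is that it does not involve $p$.

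**Lemma 2.** *For every $\xi$,*

$$\sum_{S\ \xi\text{-positive}}\ \int_K\pi_S\,\omega_S\,\mathrm dz\ \le\ \Phi_d:=(2\Lambda)^d(d!)^3 .$$

**Proof of Lemma 2.** We use induction on $d$. The case $d=0$ is immediate. Let $d\ge1$ and $K\neq\emptyset$. Put $\psi(z)=\xi^Tz-\min_{u\in K}\xi^Tu$ and $W=\max_K\psi$, and consider the caps

$$K_i=\{z\in K:\ \psi(z)\le2^iW/Q\},\qquad i=0,\dots,\Lambda-1 .$$

The last cap is $K$. Define

$$M_{ij}=\max_{K_i}v_j,\qquad G_i=\sum_j\frac{a_ja_j^T}{M_{ij}^2},\qquad \lambda_{ij}=\frac{a_j^TG_i^{-1}a_j}{M_{ij}^2}.$$

Then $\sum_j\lambda_{ij}=d$. On $K_i$ we have $H(z)\succeq G_i$, and hence

$$\sigma_j(z)\le\lambda_{ij}M_{ij}^2/v_j(z)^2\qquad(z\in K_i). \tag{6}$$

Let $S$ be $\xi$-positive with coefficients $\mu_j$, and let $w=\sum_{j\in S}\mu_jv_j$. The linear part of $w$ is $\xi$, so $w=\psi+w_0$ with $w_0=\min_Kw$. The bounds on the $v_j$ give $W\le\max_Kw\le Qw_0$.

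Take $z\in K$, and let $i$ be the least index with $z\in K_i$. We claim that

$$\max_{K_i}w\le 2^iW/Q+w_0\le2w(z).$$

For $i=0$, the second inequality follows from $W/Q\le w_0$. For $i\ge1$, it follows from $\psi(z)>2^{i-1}W/Q$.

Now choose $j\in S$ to maximize $\mu_jv_j(z)$. Then $\mu_jM_{ij}\le2w(z)\le2d\,\mu_jv_j(z)$. Thus, for every pair $(S,z)$, there are $i$ and $j\in S$ with

$$z\in K_i,\qquad M_{ij}/(2d)\le v_j(z)\le M_{ij}. \tag{7}$$

Group the pairs $(S,z)$ according to $(i,j)$, and apply Lemma 1 with $T=\{j\}$. On each hyperplane $v_j=s$, the basis $S\setminus\{j\}$ is positive for the projection of $\xi$. This projection does not depend on $S$, so the induction hypothesis applies to $K\cap\{v_j=s\}$. By (6) and (7), the sum in the lemma is at most

$$\sum_{i,j}\int_{M_{ij}/(2d)}^{M_{ij}}\frac{\lambda_{ij}M_{ij}^2}{s^2}\,\Phi_{d-1}\,\frac{\mathrm ds}{s}\ \le\ 2d^2\,\Phi_{d-1}\sum_{i,j}\lambda_{ij}\ =\ 2d^3\Lambda\,\Phi_{d-1}=\Phi_d .\qquad\square$$

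**Theorem 3.** *Under the assumptions above,*

$$\int_K\sqrt{\det H(z)}\,\mathrm dz\ \le\ (d+1)!\,\big(\sqrt{2ep}\,\Lambda\big)^d .$$

**Proof of Theorem 3.** Choose $\xi$ outside every proper subspace spanned by some of the $a_j$. In each basis $S$, all coefficients of $\xi$ are then nonzero. Their signs split $S$ into two sets $S_+$ and $S_-$.

Let $\chi_S=\sigma_{S_+}\sigma_{S_-}>0$. By (5),

$$\sum_S\chi_S\le\frac1{d!}\Big(\sum_j\sigma_j\Big)^d\le e^d.$$

Hölder's inequality gives

$$1=\sum_S\pi_S\le\Big(\sum_S\pi_S^{3/2}\chi_S^{-1/2}\Big)^{2/3}\Big(\sum_S\chi_S\Big)^{1/3}.$$

Since $\omega_S=\sqrt{\pi_S\det H}$, we obtain the pointwise estimate

$$\sqrt{\det H}\le e^{d/2}\sum_S\frac{\pi_S\,\omega_S}{\sqrt{\sigma_{S_+}\sigma_{S_-}}}. \tag{8}$$

For $0\le t\le d$, let

$$I_t^{\pm}=\sum_{S:\,|S_-|=t}\ \int_K\frac{\pi_S\,\omega_S}{\sigma_{S_\pm}}\,\mathrm dz .$$

To bound $I_t^-$, fix $T=S_-$, for which there are at most $p^t/t!$ choices. Apply Lemma 1; the factor $\sigma_T$ cancels. On each flat, $S_+$ is a positive basis for the projection of $\xi$. By Lemma 2, the sum over $S_+$ of the integrals on the flat is at most $\Phi_{d-t}$. Integration over the $s_j\in[\alpha,Q\alpha]$, $j\in T$, contributes $(\ln Q)^t\le\Lambda^t$.

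The same argument with $T=S_+$ and the vector $-\xi$ bounds $I_t^+$. Hence

$$I_t^-\le\frac{(p\Lambda)^t}{t!}\,\Phi_{d-t},\qquad I_t^+\le\frac{(p\Lambda)^{d-t}}{(d-t)!}\,\Phi_t .$$

Integrating (8) and applying the Cauchy–Schwarz inequality for each $t$ yields

$$\int_K\sqrt{\det H}\,\mathrm dz\le e^{d/2}\sum_{t=0}^d\sqrt{I_t^-I_t^+}\le(2ep)^{d/2}\Lambda^d\sum_{t=0}^dt!\,(d-t)! .$$

The last sum is at most $(d+1)!$. □

**Remark 1.** Theorem 3 is sharp up to a factor depending only on $d$. If $K=[1,Q]^d$ and each coordinate function occurs at least $\lfloor p/d\rfloor$ times among the $v_j$, the integral is at least $\lfloor p/d\rfloor^{d/2}(\ln Q)^d$.

We now return to the notation of Section 2.

**Lemma 3.** *We have $|Z|\le k^{O(k)}(\sqrt p\,\ln R)^{k-1}$.*

**Proof of Lemma 3.** By (1), $\sqrt{\det H(u)}\ge2^{-d}\sqrt{\det H(z)}$ for $u\in E(z)$. The Euclidean unit ball contains a cube of side $2/\sqrt d$. Therefore

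$$\int_{E(z)}\sqrt{\det H(u)}\,\mathrm du\ge\Big(\frac{\eta}{20\sqrt d}\Big)^d=(640\,d^{5/2})^{-d}.$$

By Theorem 2(b), these ellipsoids are disjoint subsets of $D_4$. Apply Theorem 3 to $D_4$ with $Q=16R^2$, for which $\Lambda\le8\log_2R$. □

**Lemma 4.** *The algorithm returns an $\varepsilon$-solution and uses only levels with $2^\ell\le\varepsilon^{-1/2}$. Every cell $B$ that is split at level $\ell$ satisfies*

$$0\le\ln f(x_B)-\ln f^*\le3\rho_\ell^2. \tag{9}$$

**Proof of Lemma 4.** Let $\ell^*$ be the least level with $\rho_{\ell^*}^2\le\varepsilon/2$. Then $2^{\ell^*}\le\varepsilon^{-1/2}$. At that level, every cell with a feasible LP satisfies

$$(1+\varepsilon)LB(B)\ge(1+\varepsilon)(1-\varepsilon/2)f(x_B)\ge UB,$$

so the algorithm stops.

Let $x^*$ be optimal. By Theorem 2(a), $z(x^*)$ lies in a root cell. A cell containing $z(x^*)$ has a feasible LP and, by Theorem 1, satisfies $LB(B)\le f^*$. From the moment such a cell is deleted, $UB\le(1+\varepsilon)f^*$. This has happened by termination, so the output is an $\varepsilon$-solution.

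Now consider the end of Step 2 at level $\ell$. Either a cell containing $z(x^*)$ was deleted earlier, or one belongs to $\Xi_\ell$. In both cases $UB\le(1+\varepsilon)f^*/(1-\rho_\ell^2)$. A cell that is split satisfies $(1+\varepsilon)(1-\rho_\ell^2)f(x_B)<UB$, so $f(x_B)<f^*/(1-\rho_\ell^2)^2$. Since $\rho_\ell\le\frac14$, (9) follows. □

**Theorem 4.** *Let $r\ge2$ and $0<\varepsilon\le1$, and let bounds $0<l_j\le y_j\le Rl_j$ on $X$ be given, with $R\ge2$. The algorithm finds an $\varepsilon$-solution of (LMP) by solving at most*

$$N=k^{Ck}\,\big(\sqrt p\,\ln R\big)^{k-1}\,\varepsilon^{-(r-1)/2}$$

*linear programs, where $C$ is an absolute constant. Each has $n$ variables and at most $m+2k-2$ constraints. For rational data, the total running time is at most $N$ times a polynomial in the input length whose degree does not depend on $p$ or $k$.*

**Proof of Theorem 4.** One LP finds $x^0$. By Lemma 3, it suffices to show that each root cell generates at most $k^{O(k)}\varepsilon^{-(r-1)/2}$ cells.

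*Case $k=r$.* Here $d=r-1\ge1$. By Lemma 4, a root cell generates at most $\sum_{\ell\le\ell^*}2^{\ell d}\le2\varepsilon^{-d/2}$ cells.

*Case $k=r+1$.* Here $d=r\ge2$ and $g_0=1$, so $f(x)=\prod_jv_j(z(x))$. Fix a root cell $B(z)$ and define

$$\varphi(t)=\sum_j\ln v_j(\Psi_z(t)),\qquad U=\{t\in[-1,1]^d:\ \varphi(t)\ge\ln f^*\}.$$

By (1) and (3), $-\nabla^2\varphi\succeq(32d)^{-2}I$ on the cube. In particular, $U$ is convex.

By (9), the subcube of a cell split at level $\ell$ contains a point $t\in U$ with $\varphi(t)\le\ln f^*+3\rho_\ell^2$. Let $s$ be the distance from $t$ to $\partial U$. Strong concavity along a diameter of the ball of radius $s$ about $t$ gives

$$\varphi(t)\ge\ln f^*+\frac{s^2}{2(32d)^2}.$$

Hence $s\le20d\,2^{-\ell}$, and the whole subcube lies within distance $\theta=22d\,2^{-\ell}$ of $\partial U$.

The points of the cube at a given positive distance from $\partial U$ lie on the boundaries of two convex subsets of the cube. One is an inner parallel body of $U$, and the other is an outer parallel body intersected with the cube. Each boundary has area at most $d2^d$, the surface area of the cube. By the coarea formula, the points of the cube within distance $\theta$ of $\partial U$ have volume at most $2\theta d2^d$.

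Each subcube has volume $2^{d-\ell d}$, so at most $44d^2\,2^{\ell(d-1)}$ cells are split at level $\ell$. The root cell therefore generates at most

$$1+44d^2\,2^d\sum_{\ell<\ell^*}2^{\ell(d-1)}\le1+44d^2\,2^d\,\varepsilon^{-(r-1)/2}$$

cells. This proves the bound on the number of LPs.

*Running time.* For $z\in Z$, the coordinate $z_i$ lies in $[1/(2R),2R]$ and is a multiple of the power of two $h_i(z)$. Moreover,

$$h_i(z)>\frac{\eta}{2\|e_i\|_z}\ge\frac{\eta}{4R\,(\sum_j|a_j|^2)^{1/2}} .$$

Thus the points of $Z$ have polynomial encoding length. The same then holds for their Gram–Schmidt vectors and for all LPs solved. By Theorem 2(c), the graph search tests $k^{O(k)}$ candidates per point. A balanced search tree detects repeated points with $O(\log|Z|)$ comparisons per candidate. Each LP is solved in polynomial time. □

**Remark 2.** The absolute tolerance $\Delta$ of [2] is handled as follows. A first run with $\varepsilon=1$ gives $f^*\le UB\le2f^*$, with both values measured in the original scale. A second run with $\varepsilon=\min\{1,\Delta/UB\}$ has error at most $\Delta$. The number of LPs is

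$$k^{O(k)}(\sqrt p\,\ln R)^{k-1}(1+f^*/\Delta)^{(r-1)/2}.$$

**Remark 3.** The proof of Theorem 1 remains valid if $x_B$ minimizes $L_B$ over all of $X$. Doing this for every cell of level $\ell^*$ gives an $\varepsilon$-solution with $k^{O(k)}(\sqrt{p/\varepsilon}\,\ln R)^{k-1}$ minimizations of positive combinations of the factors. This variant applies to any compact set $X$ with known factor bounds, including sets of spanning trees or matchings.

## 4. Worst-Case Examples

In the *LP query model*, an algorithm knows the factors and their bounds, but learns about the polytope $X$ only through queries. A query specifies a linear objective and linear constraints in $x$ and any auxiliary variables, and the constraint $x\in X$ is added. The answer is an optimal solution, or a report that the program is infeasible or unbounded. The algorithm must work whichever valid answers are returned.

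The subproblems of [2] and of Section 2 are queries of this kind. The lower bound below does not apply to algorithms that inspect $A$ and $b$ in other ways. Its proof is an adversary argument in the spirit of the hiding sets of Kaibel and Weltge [17].

**Theorem 5.** *Let $p\ge k\ge2$, $R\ge2$ and $0<\varepsilon\le1$. There are $p$ factors with $r=k$, and factor bounds of ratio $R$, with the following property. Every algorithm in the LP query model that finds an $\varepsilon$-solution with probability at least $2/3$ on each polytope satisfying these bounds makes, on some such polytope, an expected number of queries at least*

$$\frac13\left(\frac{\sqrt{p/\varepsilon}\,\ln R}{5k^{3/2}}\right)^{k-1}.$$

**Proof of Theorem 5.** Write $p=p_1+\dots+p_k$ with $p_i\in\{\lfloor p/k\rfloor,\lceil p/k\rceil\}$ and $p_k$ largest. Then every $p_i\ge p/(2k)$. Take $n=k$ and $f(x)=\prod_ix_i^{p_i}$.

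Let $\delta=5\sqrt{k\varepsilon/p}$. Let $P$ be the set of positive vectors $q$ with

$$f(q)=1,\qquad \ln q_i\in\delta\mathbb Z\cap[0,(\ln R)/k]\quad(i<k).$$

Then $P$ lies in the box $[1,R]^{k-1}\times[1/R,1]$, which provides the factor bounds. Also $|P|\ge(\ln R/(k\delta))^{k-1}$, so it suffices to prove a lower bound of $|P|/3$.

Suppose first that $|P|=1$. An algorithm that succeeds on two different one-point polytopes must make a query with probability at least $1/3$, as required. Assume from now on that $|P|\ge2$.

For distinct $q,q'\in P$,

$$f\Big(\frac{q+q'}2\Big)=\prod_i\cosh\Big(\frac{\ln q_i-\ln q_i'}2\Big)^{p_i}\ge1+\frac{p}{2k}\cdot\frac{\delta^2}8>1+\varepsilon .$$

Let $X_0$ be the convex hull of all these midpoints, and let $X_q=\operatorname{conv}(X_0\cup\{q\})$. Since $\ln f$ is concave, $f>1+\varepsilon$ on $X_0$. As $f(q)=1$, no point of $X_0$ is an $\varepsilon$-solution for $X_q$.

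Fix a query, and let $\theta\in[-\infty,+\infty]$ be its minimum value for $X_0$. Let $F$ be the set of $x$ for which some values of the auxiliary variables satisfy the query's own constraints and give objective value less than $\theta$. The set $F$ is convex and disjoint from $X_0$. If $F$ is also disjoint from $X_q$, then every valid answer for $X_0$ is valid for $X_q$. Otherwise we say that the query *detects* $q$.

A query detects at most one point. Indeed, suppose that $F$ contains

$$x=(1-s)u+sq\quad\text{and}\quad x'=(1-s')u'+s'q',$$

where $q\ne q'$ and $u,u'\in X_0$. Then $s,s'>0$. The point $(s'x+sx')/(s+s')$ belongs to $F$ and is a convex combination of $u$, $u'$ and $(q+q')/2$. It therefore lies in $X_0$, a contradiction.

Fix the answers for $X_0$, and give the same answers for $X_q$ to every query that does not detect $q$. Run the algorithm on both polytopes with the same random choices. The runs agree until $q$ is detected. The output belongs to $X_0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence the run on $X_0$ detects $q$ with probability at least $1/3$. Summing over $q\in P$ shows that this run makes at least $|P|/3$ queries in expectation. □

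**Remark 4.** Since $r\le k$, Theorems 4 and 5 show that the worst-case query complexity at each fixed rank $k\ge2$ is

$$\Theta\big((\sqrt{p/\varepsilon}\,\ln R)^{k-1}\big).$$

For the subclass $k=r+1$, append a constant factor to the example with $p-1$ factors and rank $r$. This gives a lower bound of order $(\sqrt p\,\ln R)^{r-1}\varepsilon^{-(r-1)/2}$, so the exponent of $\varepsilon$ in Theorem 4 is optimal there as well.

## 5. Conclusions

Given bounds on the factors, branching on cells adapted to the logarithmic barrier finds an $\varepsilon$-solution of (LMP) with $k^{O(k)}(\sqrt p\,\ln R)^{k-1}\varepsilon^{-(r-1)/2}$ linear programs when $r\ge2$. For fixed rank, this matches the worst-case lower bound in the LP query model simultaneously in the number of factors, their range and the accuracy. The analysis leaves open the best dependence on $k$ and the remaining factor $\sqrt p\,\ln R$ on the subclass $k=r+1$. We have not optimized the constants or tested the method numerically.
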